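# Shapley Values from $n+1$ Evaluations: The Optimal Approximation Factor is $1+n/m$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley values of an $n$-player game solve a least squares problem with $2^n-2$ rows. Musco and Witter showed that their Leverage SHAP algorithm solves this problem to within a factor $1+\epsilon$ from $O(n\log n+n/\epsilon)$ evaluations of the game. We determine how far this guarantee can be improved, including the leading constant. With $m\le n$ evaluations, no finite factor is possible. For every budget $n+1\le m\le 2^{o(n)}$, the best possible expected factor is $1+(1+o(1))\,n/m$. In particular, $n+1$ evaluations, the number needed even for additive games, give a factor $2+o(1)$ for *every* game. General regression methods guarantee only a factor $n$ at this budget. Our algorithm is non-adaptive, runs in polynomial time, and rests on a construction of $n-1$ nearly orthogonal coalitions with prescribed sizes. The matching lower bound holds for all adaptive algorithms.

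## 1 Introduction

Shapley values are a standard way to divide a model's prediction among its input features. Given a value function $v:2^{[n]}\to\mathbb R$, player $i$ receives

$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$

Each evaluation of $v$ requires running or retraining a model, so estimators are compared by the accuracy they reach with a given number of evaluations.

### 1.1 Shapley Values from Few Evaluations

Call $\mathbf x\in\mathbb R^n$ *efficient* if its entries sum to $v([n])-v(\emptyset)$. Among efficient vectors, $\boldsymbol\phi$ minimizes

$$\|\mathbf{Zx}-\mathbf y\|_2^2:=\sum_{0<|S|<n}\frac{\big(v(S)-v(\emptyset)-\sum_{i\in S}x_i\big)^2}{\binom n{|S|}\,|S|\,(n-|S|)}$$

(Charnes et al., 1988; Lundberg & Lee, 2017). Musco & Witter (2025) found that, once the constraint is removed, row $S$ has leverage score $\binom n{|S|}^{-1}$. Sampling $O(n\log\frac n\delta+\frac n{\epsilon\delta})$ rows by these scores gives a $(1+\epsilon)$-approximation with probability $1-\delta$. They remark that $O(n/\epsilon)$ rows suffice in principle, by methods with no evident efficient implementation for so tall a matrix.

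Their formula has a striking consequence: *the leverage scores of each coalition size sum to exactly one*. This suggests evaluating just one coalition per size, for a total of $n+1$ evaluations.

The obvious way to do so fails. The prefixes of a random ordering of the players include every coalition with probability equal to its leverage score. But take $n$ even and $v(S)=\mathbb 1[|S|=n/2]$. Then $\boldsymbol\phi=\mathbf 0$, the marginal contributions along any ordering have squared norm $2$, and Lemma 2.1 below gives the factor $1+n/2$. Nested coalitions are too strongly correlated. We show that the correlation can be removed almost entirely.

### 1.2 Our Contributions

We introduce an algorithm called **Basis SHAP** and prove that it is asymptotically optimal.

**Theorem 1.1.** *For every $\beta>0$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all $m\ge n+1$. For every $v$, Basis SHAP makes at most $m$ non-adaptive evaluations and returns an efficient $\tilde{\boldsymbol\phi}$ with*

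$$\mathbb E\,\|\mathbf Z\tilde{\boldsymbol\phi}-\mathbf y\|_2^2\le\Big(1+(1+\beta)\frac nm\Big)\|\mathbf Z\boldsymbol\phi-\mathbf y\|_2^2 .$$

*For fixed $\beta$, its expected number of arithmetic operations is polynomial in $m$.*

**Theorem 1.2.** *Consider any randomized adaptive algorithm that makes at most $m$ evaluations and returns an efficient $\tilde{\boldsymbol\phi}$.*

*(a) If $m\le n$, there is a $v$ with $\|\mathbf Z\boldsymbol\phi-\mathbf y\|_2=0$ on which $\|\mathbf Z\tilde{\boldsymbol\phi}-\mathbf y\|_2>0$ almost surely.*

*(b) Fix $\beta\in(0,1)$. If $n$ is large enough and $n<m\le2^{\beta n/10}$, there is a $v$ on which, with probability at least $1-3/n$,*

$$\|\mathbf Z\tilde{\boldsymbol\phi}-\mathbf y\|_2^2>\Big(1+(1-\beta)\frac nm\Big)\|\mathbf Z\boldsymbol\phi-\mathbf y\|_2^2 .$$

Thus, for $\epsilon\ge2^{-o(n)}$, the number of evaluations necessary and sufficient for expected factor $1+\epsilon$ is

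$$\max\{\,n+1,\ (1+o(1))\,n/\epsilon\,\}.$$

For fixed $\epsilon>1$ and large $n$, it is *exactly* $n+1$. Markov's inequality recovers the guarantee of Leverage SHAP from $\max\{n+1,(1+o(1))\frac n{\epsilon\delta}\}$ evaluations.

The results are asymptotic. Our $n_0$ is very large, and we make no claim about performance at practical sizes.

### 1.3 Related Work

**Shapley Value Estimation.** Chen et al. (2025) extend the analysis of Leverage SHAP to Kernel SHAP and related estimators. Their regression bounds keep an $n\log n$ term. Li et al. (2026) give additive guarantees for bounded games, and Liu et al. (2026) study first-order expansions of the error. Structured evaluations appear in the orthogonal permutation sampling of Mitchell et al. (2022) and the orthogonal arrays of Uribarri & Matakos (2026). The latter also prove lower bounds for exact computation on games of bounded interaction order. We know of no earlier constant-factor guarantee from $(1+o(1))n$ evaluations.

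**Active Regression.** For a general matrix of rank $d$, volume sampling attains factor $d+1$ from $d$ rows (Dereziński & Warmuth, 2017). Here this is factor $n$ from $n+1$ evaluations. Chen & Price (2019) attain $1+\epsilon$ from $O(d/\epsilon)$ rows. Their lower bound concerns a worst-case instance, holds up to constants, and does not address the Shapley matrix.

**Approximate Hadamard Matrices.** For coalitions of size near $n/2$, our design problem asks for well-conditioned sign matrices. Dong & Rudelson (2024) obtained bounded condition number in every order, and Alexeev et al. (2025) obtained $1+o(1)$. Ultraflat Littlewood polynomials (OpenAI, 2026) give circulant examples. We need rows of many different densities in a single matrix.

We take from Alexeev et al. the plan of shrinking an orthogonal matrix and then rounding it. Giving disjoint frequencies to different blocks goes back to McFarland (1973). Spreading Fourier coefficients to a common magnitude is a familiar theme in the study of flat polynomials.

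## 2 Background and Notation

**Notation.** Norms are Euclidean for vectors and spectral for matrices, unless stated otherwise. Let $\mathbf P=\mathbf I-\frac1n\mathbf{11}^\top$. For a coalition $S$ of size $0<s<n$, with indicator vector $\mathbf 1_S$, put

$$\kappa_s=\sqrt{s(n-s)/n},\qquad \mathbf u_S=\mathbf P\mathbf 1_S/\kappa_s .$$

Then $\mathbf u_S$ is a unit vector in $\mathbf 1^\perp$. We write $\mathbb E_s$ for the average over coalitions of size $s$. Sums over $s$ run from $1$ to $n-1$.

**Preliminaries.** For efficient $\mathbf x$, define the normalized residual and the loss by

$$\rho_{\mathbf x}(S)=\frac{v(S)-v(\emptyset)-\langle\mathbf x,\mathbf 1_S\rangle}{\kappa_{|S|}},\qquad \mathcal L(\mathbf x)=\sum_s\mathbb E_s[\rho_{\mathbf x}(S)^2]=n\|\mathbf{Zx}-\mathbf y\|^2 .$$

Let $\mathcal L^*=\mathcal L(\boldsymbol\phi)$. The next lemma restates identities of Musco & Witter (2025).

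**Lemma 2.1.** *For every $s$, $\mathbb E_s[\mathbf u_S\mathbf u_S^\top]=\mathbf P/(n-1)$. For every efficient $\mathbf x$,*

$$\sum_s\mathbb E_s[\rho_{\mathbf x}(S)\mathbf u_S]=\boldsymbol\phi-\mathbf x,\qquad \mathcal L(\mathbf x)=\mathcal L^*+\|\mathbf x-\boldsymbol\phi\|^2 .$$

*Proof.* The first matrix is permutation invariant, annihilates $\mathbf 1$, and has trace one. Optimality of $\boldsymbol\phi$ gives $\sum_s\mathbb E_s[\rho_{\boldsymbol\phi}(S)\mathbf u_S]=\mathbf 0$. Now substitute $\rho_{\mathbf x}(S)=\rho_{\boldsymbol\phi}(S)+\langle\boldsymbol\phi-\mathbf x,\mathbf u_S\rangle$. ∎

Both main theorems therefore compare $\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2$ with $\frac nm\mathcal L^*$.

## 3 Basis SHAP

Suppose we had one coalition of each size, with orthonormal vectors $\mathbf u_S$. Relabel the players at random and interpolate $v$ on these coalitions. The squared error would be the sum of $\rho_{\boldsymbol\phi}(S)^2$ over the sample, whose expectation is exactly $\mathcal L^*$. This is factor $2$.

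Such a family cannot exist for $n\geq 3$, since the vector of a singleton is orthogonal to no $\mathbf u_S$. It exists approximately once the extreme sizes are dropped.

### 3.1 Nearly Orthogonal Coalitions

**Theorem 3.1.** *Fix $\eta\in(0,1/8]$. For all sufficiently large $n$ and all integers $s_1,\dots,s_{n-1}\in[\eta n,(1-\eta)n]$, there are sets $S_j\subset[n]$ with $|S_j|=s_j$ whose Gram matrix $G_{jk}=\langle\mathbf u_{S_j},\mathbf u_{S_k}\rangle$ satisfies*

$$\|\mathbf G-\mathbf I\|\le\eta,\qquad |G_{jk}|\le\eta\sqrt{\ln n/n}\quad(j\ne k).$$

*They can be found in expected polynomial time.*

After a random relabeling, these sets are nearly as good as independent samples for estimating any sum.

**Lemma 3.2.** *Let the $S_j$ be as in Theorem 3.1, with $n$ sufficiently large in terms of $\eta$. Let $\pi$ be a uniform permutation of $[n]$. For all real functions $g_1,\dots,g_{n-1}$,*

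$$\operatorname{Var}\Big[\sum_jg_j(\pi S_j)\Big]\le(1+2\eta)\sum_j\operatorname{Var}[g_j(\pi S_j)].$$

The proofs are in Appendices A and B.

### 3.2 Our Algorithm

To spend a budget $m>n+1$, we add null players until $m$ is again the minimum budget. The total squared error stays near $\mathcal L^*$, but only about an $n/m$ fraction of it falls on the real players.

> **Algorithm 1: Interpolation with budget $m$ and parameter $\eta$**
>
> 1. Set $N=m-1$ and define $v'(S)=v(S\cap[n])$ for $S\subseteq[N]$.
> 2. Let $I$ be the set of integers in $[\eta N,(1-\eta)N]$. List every size in $I$ once. List a uniformly random subset of $N-1-|I|$ of these sizes a second time.
> 3. Apply Theorem 3.1 on $[N]$ to this list, obtaining $S_1,\dots,S_{N-1}$. Draw an independent uniform permutation $\pi$ of $[N]$.
> 4. Evaluate $v'$ on $\emptyset$, $[N]$ and every $\pi S_j$. Find the unique efficient $\mathbf x\in\mathbb R^N$ with $\langle\mathbf x,\mathbf 1_{\pi S_j}\rangle=v'(\pi S_j)-v'(\emptyset)$ for all $j$.
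> 5. Return the first $n$ entries of $\mathbf x$, shifted by a common constant to be efficient for $v$.

For large budgets we add a standard control variate step. Given an efficient $\boldsymbol\psi$, draw $k$ independent coalitions $T_i$ by leverage scores: first a uniform size, then a uniform set of that size. Define

$$\operatorname{Refine}_k(\boldsymbol\psi)=\boldsymbol\psi+\frac{n-1}k\sum_{i=1}^k\rho_{\boldsymbol\psi}(T_i)\,\mathbf u_{T_i}.$$

Basis SHAP uses constants $K$ and $\eta$ that depend only on $\beta$. If $m\le Kn$, it runs Algorithm 1. Otherwise it runs Algorithm 1 with budget $n+1$ and refines twice, with $k_1=\lceil\sqrt{mn}\,\rceil$ and then $k_2=m-n-1-k_1$ samples.

## 4 Theoretical Guarantees

We first check that null players leave the benchmark unchanged.

**Lemma 4.1.** *The game $v'$ has Shapley values $\boldsymbol\phi'=(\boldsymbol\phi,\mathbf 0)$ and the same optimal loss $\mathcal L^*$ as $v$.*

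*Proof.* Shapley values are expected marginal contributions in a random ordering, which gives the first claim. The function $f(T)=v(T)-v(\emptyset)-\langle\boldsymbol\phi,\mathbf 1_T\rangle$ vanishes at $\emptyset$ and $[n]$. Since $\binom ns^{-1}\kappa_s^{-2}=\int_0^1p^{s-1}(1-p)^{n-s-1}dp$,

$$\mathcal L^*=\int_0^1\frac{\mathbb E[f(T_p)^2]}{p(1-p)}\,dp,$$

where $T_p$ contains each player independently with probability $p$. For $v'$, the corresponding function is $f(S\cap[n])$, and the integrand is the same. ∎

**Lemma 4.2.** *Fix $K\ge2$ and $\beta>0$. If $\eta$ is small enough, $n$ is large enough, and $n+1\le m\le Kn$, then Algorithm 1 satisfies $\mathbb E\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2\le(1+\beta)\frac nm\mathcal L^*$.*

*Proof.* Here $\mathbf u_S$, $\kappa_s$, $\mathbb E_s$ and $\rho=\rho_{\boldsymbol\phi'}$ refer to the $N$-player game. Let $\boldsymbol\Pi$ keep the first $n$ coordinates. Step 5 projects orthogonally onto a hyperplane containing $\boldsymbol\phi$, so it suffices to bound $\|\boldsymbol\Pi(\mathbf x-\boldsymbol\phi')\|$.

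At most $2\eta N$ sizes lie outside $I$, and each size in $I$ is listed at most $1+4\eta$ times in expectation. Hence, for every nonnegative function $g$,

$$\mathbb E\sum_jg(\pi S_j)\le(1+4\eta)\sum_{s\in I}\mathbb E_s[g].\tag{1}$$

Let $\mathbf U$ have rows $\mathbf u_{\pi S_j}^\top$, and let $r_j=\rho(\pi S_j)$. Step 4 says that $\mathbf U(\mathbf x-\boldsymbol\phi')=\mathbf r$. The rows of $\mathbf U$ form a basis of $\mathbf 1^\perp$, so

$$\mathbf x-\boldsymbol\phi'=\mathbf U^\top\mathbf r+\mathbf U^\top(\mathbf G^{-1}-\mathbf I)\mathbf r.\tag{2}$$

The last term has norm at most $2\eta\|\mathbf r\|$, and $\mathbb E\|\mathbf r\|^2\le2\mathcal L^*$ by (1). For the first term, we condition on the sets $S_j$ and bound its mean and variance over $\pi$.

*Mean.* Let $\boldsymbol\mu_s=\mathbb E_s[\rho(S)\mathbf u_S]$. Lemma 2.1 gives $\sum_s\boldsymbol\mu_s=\mathbf 0$. With Cauchy–Schwarz, it also gives $\|\boldsymbol\mu_s\|^2\le\mathbb E_s[\rho^2]/(N-1)$. Therefore

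$$\|\mathbb E_\pi\mathbf U^\top\mathbf r\|^2=\Big\|\sum_{s\text{ listed twice}}\boldsymbol\mu_s-\sum_{s\notin I}\boldsymbol\mu_s\Big\|^2\le\frac{4\eta N}{N-1}\mathcal L^*\le5\eta\mathcal L^*.$$

*Variance.* Apply Lemma 3.2 to each coordinate of $\rho(S)\boldsymbol\Pi\mathbf u_S$, and then apply (1). The total conditional variance of $\boldsymbol\Pi\mathbf U^\top\mathbf r$ has expectation at most

$$(1+2\eta)(1+4\eta)\sum_{s\in I}\mathbb E_s\big[\rho(S)^2\|\boldsymbol\Pi\mathbf u_S\|^2\big].\tag{3}$$

With $p=s/N$ and $q=|S\cap[n]|/n$,

$$\|\boldsymbol\Pi\mathbf u_S\|^2=\frac nN\Big(1+\frac{(q-p)(1-2p)}{p(1-p)}\Big).$$

So coalitions with $|q-p|\le n^{-1/4}$ contribute at most $(n/N+o(1))\mathcal L^*$ to the sum in (3).

The other coalitions have probability at most $2e^{-2\sqrt n}$ under each $\mathbb E_s$, by Hoeffding's inequality for sampling without replacement. Given $q$, the set $S\cap[n]$ is uniform among sets of its size. The conditional mean of $\kappa_s^2\rho(S)^2=f(S\cap[n])^2$ is therefore at most $n\mathcal L^*$. Since $\sum_{s\in I}\kappa_s^{-2}\le2/\eta$, these coalitions contribute at most $(4n/\eta)e^{-2\sqrt n}\mathcal L^*$.

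Combining these bounds in (2),

$$\big(\mathbb E\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2\big)^{1/2}\le\Big(\sqrt{(1+2\eta)(1+4\eta)\tfrac nN+5\eta+o(1)}+3\eta\Big)\sqrt{\mathcal L^*}.$$

The $o(1)$ term does not depend on $v$. Since $n/N\ge1/K$ and $N=m-1$, the lemma follows. ∎

*Proof of Theorem 1.1.* Assume $\beta\le1$. By Lemma 2.1, $\operatorname{Refine}_k(\boldsymbol\psi)$ is efficient and has mean $\boldsymbol\phi$. Bounding variances by second moments,

$$\mathbb E\|\operatorname{Refine}_k(\boldsymbol\psi)-\boldsymbol\phi\|^2\le\frac nk\mathcal L(\boldsymbol\psi).$$

From an initial estimate with expected loss at most $3\mathcal L^*$, the two refinements therefore reach expected squared error at most

$$\frac n{k_2}\Big(1+\frac{3n}{k_1}\Big)\mathcal L^*=\Big(1+O\big(\sqrt{n/m}\big)\Big)\frac nm\mathcal L^*.$$

Choose $K$ so that this is at most $(1+\beta)\frac nm\mathcal L^*$ whenever $m>Kn$. Then choose $\eta$ and $n_0$ by Lemma 4.2. That lemma supplies the initial estimate and covers all $m\le Kn$. Lemma 2.1 converts the error bound into the stated one. No evaluated coalition depends on the values of $v$. ∎

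## 5 Lower Bound

We use the classical method of Gaussian priors. By averaging, it suffices to fix the algorithm's randomness and show that it fails on a random game.

*Proof of Theorem 1.2(a).* Let $v(S)=\theta_0+\langle\boldsymbol\theta,\mathbf 1_S\rangle$, with $(\theta_0,\boldsymbol\theta)$ standard Gaussian in $\mathbb R^{n+1}$. Then $\boldsymbol\phi=\boldsymbol\theta$ and $\mathcal L^*=0$. We may assume that at least one evaluation is made. Given the transcript, $(\theta_0,\boldsymbol\theta)$ is a nondegenerate Gaussian on an affine subspace of positive dimension. On that subspace $\boldsymbol\theta$ determines $\theta_0$, so $\boldsymbol\theta$ has no atoms. Hence $\tilde{\boldsymbol\phi}\ne\boldsymbol\phi$ almost surely. ∎

*Proof of Theorem 1.2(b).* Let $c=\beta/10$ and $d=n-1$, and write $\ell_S=\binom n{|S|}^{-1}$. All matrices below act on $\mathbf 1^\perp$. Draw $\boldsymbol\theta\sim\mathcal N(\mathbf 0,n\mathbf I)$ in $\mathbf 1^\perp$ and independent standard Gaussians $g_S$. Set $v(\emptyset)=v([n])=0$, and for the other coalitions set

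$$v(S)=\kappa_{|S|}\big(\langle\boldsymbol\theta,\mathbf u_S\rangle+g_S\big).$$

Then $\mathcal L^*\le\mathcal L(\boldsymbol\theta)=\sum_S\ell_Sg_S^2$. This sum has mean $d$ and variance $2\sum_s\binom ns^{-1}\le2$. So $\mathcal L^*\le n+\sqrt n$ except with probability $2/n$.

Condition on the transcript, and let $\mathcal Q$ be the set of proper nonempty coalitions evaluated. Each query is determined by earlier answers, so adaptivity does not affect the likelihood. Thus $\boldsymbol\theta$ is Gaussian with covariance $\boldsymbol\Sigma$, where

$$\boldsymbol\Sigma^{-1}=\tfrac1n\mathbf I+\sum_{S\in\mathcal Q}\mathbf u_S\mathbf u_S^\top,\qquad\operatorname{tr}\boldsymbol\Sigma^{-1}\le m+1.$$

The $g_S$ with $S\notin\mathcal Q$ remain independent standard Gaussians. Lemma 2.1 with $\mathbf x=\mathbf 0$ gives $\boldsymbol\phi=\sum_S\ell_S(\langle\boldsymbol\theta,\mathbf u_S\rangle+g_S)\mathbf u_S$, and the terms with $S\in\mathcal Q$ are known. So $\boldsymbol\phi$ is conditionally Gaussian, with covariance

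$$\mathbf C\succeq\mathbf M\boldsymbol\Sigma\mathbf M,\qquad\mathbf M=\sum_{S\notin\mathcal Q}\ell_S\mathbf u_S\mathbf u_S^\top .$$

Let $t=\lceil\log_2(mn)\rceil$. Coalitions with $t\le|S|\le n-t$ have $\ell_S\le2^{-t}\le1/(mn)$. Keeping only these sizes gives

$$\mathbf M\succeq\Big(\frac{n-2t+1}d-\frac1n\Big)\mathbf I\succeq(1-3c)\mathbf I$$

for large $n$. By the AM–GM inequality for the eigenvalues of $\boldsymbol\Sigma^{-1}$,

$$(\det\mathbf C)^{1/d}\ge\lambda:=(1-3c)^2\frac d{m+1}.$$

A Gaussian vector $\mathbf Y$ with covariance $\mathbf C$ and any mean satisfies, for $a>0$,

$$\mathbb Ee^{-a\|\mathbf Y\|^2/2}\le\det(\mathbf I+a\mathbf C)^{-1/2}\le(1+a\lambda)^{-d/2},$$

where the last step is Minkowski's determinant inequality. Take $\mathbf Y=\boldsymbol\phi-\tilde{\boldsymbol\phi}$ and $a=c/\lambda$. Markov's inequality gives

$$\Pr\big[\|\mathbf Y\|^2\le(1-c)\lambda d\big]\le\Big(\frac{e^{c(1-c)}}{1+c}\Big)^{d/2}\le e^{-c^2d/4}.$$

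So for large $n$, with probability at least $1-3/n$,

$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2>(1-7c)\frac{d^2}{m+1}>(1-\beta)\frac nm(n+\sqrt n)\ge(1-\beta)\frac nm\mathcal L^*.$$

Lemma 2.1 completes the proof. ∎

## 6 Conclusion

The optimal factor for Shapley regression is infinite with $n$ evaluations, drops to $2+o(1)$ with one more, and then follows $1+(1+o(1))n/m$ at every subexponential budget. This settles the asymptotic room for improving Leverage SHAP in expected worst-case objective value. It remains open whether comparably good coalition bases exist for the small $n$ common in applications.

## References

- Alexeev, Jasper & Mixon (2025). Asymptotically optimal approximate Hadamard matrices. arXiv:2511.14653.
- Berend & Kontorovich (2013). On the concentration of the missing mass. *Electron. Commun. Probab.*
- Charnes, Golany, Keane & Rousseau (1988). Extremal principle solutions of games in characteristic function form.
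- Chen & Price (2019). Active regression via linear-sample sparsification. *COLT*.
- Chen, Seshadri, Villani et al. (2025). A unified framework for provably efficient algorithms to estimate Shapley values. arXiv:2506.05216.
- Dereziński & Warmuth (2017). Unbiased estimates for linear regression via volume sampling. *NeurIPS*.
- Diaconis (1988). *Group Representations in Probability and Statistics*.
- Dong & Rudelson (2024). Approximately Hadamard matrices and Riesz bases in random frames. *IMRN*.
- Kearns & Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Li, Yu & Low (2026). Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
- Liu, Lee, Zhang & Tang (2026). First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.
- Lundberg & Lee (2017). A unified approach to interpreting model predictions. *NeurIPS*.
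- McFarland (1973). A family of difference sets in non-cyclic groups. *JCTA*.
- Mitchell, Cooper, Frank & Holmes (2022). Sampling permutations for Shapley value estimation. *JMLR*.
- Musco & Witter (2025). Provably accurate Shapley value estimation via leverage score sampling. *ICLR*; arXiv:2410.01917.
- OpenAI (2026). Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math.
- Pippenger & Spencer (1989). Asymptotic behavior of the chromatic index for hypergraphs. *JCTA*.
- Seberry Wallis (1976). On the existence of Hadamard matrices. *JCTA*.
- Srinivasan (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Uribarri & Matakos (2026). The price of exact Shapley values. arXiv:2612.00325.

## Appendix A: Construction of Nearly Orthogonal Coalitions

We prove Theorem 3.1 by building an exactly orthogonal matrix with nearly two-valued rows and then rounding it. We use four published results.

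**Fact A.1** (Seberry Wallis, 1976). For every positive integer $g$, a Hadamard matrix of order $2^tg$ exists for all sufficiently large $t$.

**Fact A.2** (Frankl, Rödl and Pippenger; see Pippenger & Spencer, 1989). For every $t\ge2$ and $\xi>0$ there is a $\delta>0$ with the following property. Every $t$-uniform, $\Delta$-regular hypergraph with $\Delta\geq 1$ and all codegrees at most $\delta\Delta$ has a matching that covers at least a $1-\xi$ fraction of its vertices.

**Fact A.3** (Srinivasan, 2001). Given $\mathbf x\in[0,1]^n$ with integer sum, one can efficiently sample $\mathbf z\in\{0,1\}^n$ with the same sum and with mean $\mathbf x$, such that for all $T\subseteq[n]$,

$$\mathbb E\prod_{i\in T}z_i\le\prod_{i\in T}x_i,\qquad\mathbb E\prod_{i\in T}(1-z_i)\le\prod_{i\in T}(1-x_i).$$

**Fact A.4** (Kearns & Saul, 1998; Berend & Kontorovich, 2013). If $z$ is Bernoulli with mean $q$, then $\mathbb Ee^{t(z-q)}\le\exp\big(\frac{(1-2q)t^2}{4\ln((1-q)/q)}\big)$ for all real $t$.

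### A.1 Packing and Shrinking

**Lemma A.5 (Packing).** *Let $E$ be a finite vector space over $\mathbb F_2$. Let $\mathcal F$ be a family of subsets of $E\setminus\{0\}$, each of size at least two, and let $\xi\in(0,1)$. For all large $\nu$ and all $\Lambda_1,\dots,\Lambda_J\in\mathcal F$ with $\sum_j|\Lambda_j|\le(1-\xi)2^\nu$, there are injective linear maps $A_j:E\to\mathbb F_2^\nu$ such that the sets $A_j\Lambda_j$ are disjoint.*

*Proof.* For $\Lambda\in\mathcal F$, consider the hypergraph on $\mathbb F_2^\mu\setminus\{0\}$ whose edges are the images of $\Lambda$ under injective linear maps. The group $GL_\mu(\mathbb F_2)$ preserves it and is 2-transitive on vertices. So the hypergraph is regular, and its ratio of codegree to degree is $(|\Lambda|-1)/(2^\mu-2)$. By Fact A.2, we can fix $\mu$ so that each $\Lambda\in\mathcal F$ has disjoint images covering at least $(1-\xi/2)2^\mu$ vectors.

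For $\nu\ge2\mu$, identify $\mathbb F_2^\nu$ with $\mathbb F_2^\mu\times\mathbb K$, where $\mathbb K$ is the field of order $2^{\nu-\mu}$. Fix a linear injection $\iota:\mathbb F_2^\mu\to\mathbb K$. The subspaces $\{(x,t\,\iota(x)):x\in\mathbb F_2^\mu\}$, for $t\in\mathbb K$, meet pairwise only in $0$. Fill them in turn, using a single member of $\mathcal F$ in each. The number of subspaces needed is at most $\frac{1-\xi}{1-\xi/2}2^{\nu-\mu}+|\mathcal F|$, which is at most $2^{\nu-\mu}$ for large $\nu$. ∎

The next lemma is a randomized version of the submatrix orthogonalization used by Alexeev et al. (2025).

**Lemma A.6 (Shrinking).** *Let $\mathbf W$ be an orthogonal matrix of order $n'$, where $n\le n'\le n+O(\sqrt n)$, with entries $O(n^{-1/2})$. Then any $n\times n$ submatrix of $\mathbf W$ is entrywise within $O(n^{-3/4}\sqrt{\ln n})$ of an orthogonal matrix.*

*Proof.* Move the submatrix to the top left corner, and write $\mathbf W=\begin{pmatrix}\mathbf D&\mathbf c\\\mathbf b^\top&a\end{pmatrix}$ with $a$ a scalar. For $\sigma=\pm1$, the matrix $\mathbf D'=\mathbf D+\mathbf c\mathbf b^\top/(\sigma-a)$ is orthogonal. Indeed, for any $\mathbf x$ and $t=\langle\mathbf b,\mathbf x\rangle/(\sigma-a)$, the matrix $\mathbf W$ maps $(\mathbf x,t)$ to $(\mathbf D'\mathbf x,\sigma t)$. Choosing $\sigma=1$ with probability $(1-a)/2$ gives $\mathbb E\mathbf D'=\mathbf D$.

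Repeat this step $n'-n$ times, stopping early if an entry exceeds twice the initial bound. Until then, each surviving entry is a martingale with increments $O(1/n)$. Apply Azuma's inequality and a union bound over entries and steps. With high probability, no entry ever moves by more than $O(n^{-3/4}\sqrt{\ln n})$, and in that event the process does not stop early. ∎

### A.2 An Orthonormal Basis of Nearly Two-Valued Vectors

The standardized indicator of a set of density $p$ takes its values in

$$V_p=\Big\{\sqrt{(1-p)/p},\ -\sqrt{p/(1-p)}\Big\}.$$

**Lemma A.7.** *Fix $\eta\in(0,1/8]$ and $\tau>0$. For all large $n$ and all $p_1,\dots,p_{n-1}\in[\eta,1-\eta]$, there is an orthonormal basis $\mathbf w_1,\dots,\mathbf w_{n-1}$ of $\mathbf 1^\perp$ such that every entry of $\sqrt n\,\mathbf w_i$ is within $\tau$ of $V_{p_i}$.*

The idea is to start with any standardized indicator on $\mathbb F_2^k$. Its Fourier coefficients have unequal magnitudes. We arrange for each coefficient $c$ to multiply Hadamard blocks of order proportional to $1/c^2$, so that all blocks have the same singular values.

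*Proof.* **Step 1: Parameters.** Let $k$ be a large constant, chosen at the end, and put $\xi=4^{-k}$. Let $\mathcal P$ consist of the odd multiples of $2^{-k}$ in $[\eta/2,1-\eta/2]$. Move each $p_i$ to a nearest point of $\mathcal P$, which moves $V_{p_i}$ by $O_\eta(2^{-k})$. Add an arbitrary $p_n\in\mathcal P$.

For each $p\in\mathcal P$, fix a subset of $\mathbb F_2^k$ of density $p$, and expand its standardized indicator as

$$F_p(z)=\sum_{a\ne0}c_{p,a}(-1)^{a\cdot z},\qquad\sum_{a\ne0}c_{p,a}^2=1.$$

The subset has odd size, so every $c_{p,a}^2$ is a *positive* rational. Let $\mathcal B$ consist of a symbol $0$ and all pairs $(p,a)$ with $a\neq0$. Call an integer $r$ *admissible* if

$$R_0=r/\xi\qquad\text{and}\qquad R_{p,a}=r/c_{p,a}^2$$

are all orders of Hadamard matrices.

Let $D$ be the product of the numerators of the $c_{p,a}^2$. By Fact A.1, there is a $t$ such that $2^tDg$ is admissible for every integer $g\in[2/\xi,8/\xi]$. These finitely many values span a factor of $4$, with consecutive ratios at most $1+\xi/2$. So for large $n$ we can choose one of them, $r$, and a power of two $Q=2^\nu$, with

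$$(1+\xi/4)\,n\le rQ^2\le(1+\xi)\,n.$$

Put $\Omega=\prod_{b\in\mathcal B}[R_b]$ and $M=|\Omega|$. Then $r$ and $M$ are bounded independently of $n$, and $Q=\Theta(\sqrt n)$.

Rows will come in groups of $MQ$ that share a density. If $p$ occurs $n_p$ times among $p_1,\dots,p_n$, give it $\lceil n_p/(MQ)\rceil$ groups. Let $J$ be the number of groups and $p(j)$ the density of group $j$. The total number of rows is $n'=JMQ$, and $n\le n'\le n+O(\sqrt n)$. Since $JM/r=Q\cdot n'/(rQ^2)$, for large $n$ we have

$$\frac{JM}r\le\Big(1-\frac\xi8\Big)Q,\qquad h:=Q-\frac{JM}r\le\frac{JM}{R_0}.\tag{4}$$

**Step 2: Frequencies.** For $p\in\mathcal P$ and $b\in\mathcal B$, choose a linear map $L_{p,b}$ on $\mathbb F_2^k$. If $b=(p,a)$ for some $a$, let its kernel be $\{0,a\}$. Otherwise let it be the identity. For $\omega\in\Omega$, define the linear map

$$\lambda_{p,\omega}(a)=\Big(a,\ \big(L_{p,b}(a)\otimes e_{\omega_b}\big)_{b\in\mathcal B}\Big),$$

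where $e_{\omega_b}$ is a standard basis vector of $\mathbb F_2^{R_b}$. For nonzero $a$ and $a'$,

$$\lambda_{p,\omega}(a)=\lambda_{p,\omega'}(a')\iff a=a'\text{ and }\omega,\omega'\text{ agree outside coordinate }(p,a).\tag{5}$$

So $\Lambda_p=\{\lambda_{p,\omega}(a):\omega\in\Omega,\ a\ne0\}$ consists of exactly $\sum_{a\neq 0}M/R_{p,a}=M/r$ nonzero vectors. By (4) and Lemma A.5, there are injective linear maps $A_{p,j}$ and $B_j$ into $\mathbb F_2^\nu$ such that:

- for each $p$, the sets $A_{p,1}\Lambda_p,\dots,A_{p,J}\Lambda_p$ are disjoint;
- the sets $B_1\Lambda_{p(1)},\dots,B_J\Lambda_{p(J)}$ are disjoint.

**Step 3: A matrix with two-valued rows.** For each $b\in\mathcal B$, fix a Hadamard matrix $\mathbf H_b$ of order $R_b$, with entries $(-1)^{\varepsilon_b(i,i')}$. For each $a\ne0$, fix $g_a\in\mathbb F_2^k$ with $a\cdot g_a=1$.

Index rows and columns by $[J]\times\Omega\times\mathbb F_2^\nu$. Given a row $(j,\omega,x)$ and a column $(j',\omega',x')$, put $p=p(j)$. Define $z\in\mathbb F_2^k$ by requiring, for all $a$,

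$$a\cdot z=\big(A_{p,j'}\lambda_{p,\omega'}(a)\big)\cdot x+\big(B_j\lambda_{p,\omega}(a)\big)\cdot x'+\sum_{a'\ne0}(a\cdot g_{a'})\,\varepsilon_{p,a'}(\omega_{p,a'},\omega'_{p,a'}).\tag{6}$$

The right side is linear in $a$, so $z$ exists and is unique. Let the corresponding entry of a matrix $\mathbf X$ be $F_p(z)\in V_p$. Every row of $\mathbf X$ sums to zero, because $B_j\lambda_{p,\omega}(a)\ne0$ for $a\ne0$.

Apply the orthogonal Walsh transform in $x$ and in $x'$, and call the result $\widehat{\mathbf X}$. Its $Q\times Q$ block indexed by $(j,\omega)$ and $(j',\omega')$ has one nonzero entry for each $a\ne0$. This entry equals $\pm Qc_{p,a}$, with sign given by the last sum in (6). It sits at the frequencies

$$f=A_{p,j'}\lambda_{p,\omega'}(a),\qquad f'=B_j\lambda_{p,\omega}(a).$$

Give this entry the *label* $(j,j',a,\omega_{-b},\omega'_{-b})$, where $b=(p,a)$ and the subscript $-b$ omits coordinate $b$.

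Within a label, only $\omega_b$ and $\omega'_b$ vary. By (5), the frequencies $f$ and $f'$ stay fixed. In the last sum of (6), only the term $a'=a$ varies. So the entries with this label form the submatrix $\pm Qc_b\mathbf H_b$. As $c_b^2R_b=r$, it is $Q\sqrt r$ times an orthogonal matrix.

Different labels occupy different rows. Indeed, a row index $(j,\omega,f)$ gives $p$. Then $f$ gives $j'$ by disjointness, and gives $a$ and $\omega'_{-b}$ by (5). Different labels also occupy different columns: in a column index $(j',\omega',f')$, the frequency $f'$ gives $j$, hence $p$, and then $a$ and $\omega_{-b}$.

Thus, up to permuting rows and columns, $\widehat{\mathbf X}/(Q\sqrt r)$ is a direct sum of orthogonal matrices and a zero matrix.

**Step 4: Filling the unused frequencies.** For each $(j,\omega)$, exactly $h$ rows of $\widehat{\mathbf X}$ vanish. Their frequencies $f_{j,1},\dots,f_{j,h}$ depend only on $j$. For each $(j',\omega')$, exactly $h$ columns vanish, at common frequencies $f'_1,\dots,f'_h$.

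Put $Y=JM/R_0$, so that $h\le Y$ by (4). Number the pairs $(j,\omega_{-0})$ by $y\in\mathbb Z_Y$, and likewise the pairs $(j',\omega'_{-0})$ by $y'$. Define a second matrix $\mathbf X'$ as follows. If $y+y'\equiv i\pmod Y$ for some $1\le i\le h$, its entry is

$$\sqrt\xi\;H_0(\omega_0,\omega'_0)\,(-1)^{f_{j,i}\cdot x+f'_i\cdot x'}.$$

All its other entries are zero.

After the Walsh transform, each pair $(y,i)$ contributes one submatrix $Q\sqrt\xi\,\mathbf H_0$, which is again $Q\sqrt r$ times an orthogonal matrix. These submatrices use every vanishing row and column of $\widehat{\mathbf X}$ exactly once. Hence

$$\mathbf W=(\mathbf X+\mathbf X')/(Q\sqrt r)$$

is orthogonal.

The entries of $\mathbf X'$ are at most $2^{-k}$ in magnitude, and $\sqrt n/(Q\sqrt r)\in[1-\xi,1]$. So in a row of density $p$, the entries of $\sqrt n\,\mathbf W$ are within $O_\eta(2^{-k})$ of $V_p$, and their average is $O(2^{-k})$.

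**Step 5: The order and the constant vector.** Select $n$ rows with densities $p_1,\dots,p_n$ and any $n$ columns, and apply Lemma A.6. We obtain an orthogonal matrix with rows $\mathbf w_1,\dots,\mathbf w_n$. Both properties at the end of Step 4 persist up to $o(1)$.

Choose $\mathbf e=\pm\mathbf 1/\sqrt n$ with $\langle\mathbf w_n,\mathbf e\rangle\le0$. The reflection exchanging $\mathbf w_n$ and $\mathbf e$ sends $\mathbf w_i$, for $i<n$, to

$$\mathbf w_i+2\langle\mathbf w_i,\mathbf e\rangle\frac{\mathbf w_n-\mathbf e}{\|\mathbf w_n-\mathbf e\|^2}.$$

These vectors form an orthonormal basis of $\mathbf 1^\perp$. The denominator is at least $2$, and $\langle\mathbf w_i,\mathbf e\rangle$ is, up to sign, the average entry of $\sqrt n\,\mathbf w_i$. So each entry of $\sqrt n\,\mathbf w_i$ moves by $O_\eta(2^{-k})+o(1)$. Taking $k$ large in terms of $\eta$ and $\tau$ completes the proof. ∎

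### A.3 Rounding

*Proof of Theorem 3.1.* Apply Lemma A.7 with $p_j=s_j/n$ and a small $\tau$. The entries of $p_j\mathbf 1+\kappa_{s_j}\mathbf w_j$ are within $\tau/2$ of $\{0,1\}$. Put $\theta=1-\tau/\eta$ and

$$\mathbf x_j=p_j\mathbf 1+\theta\kappa_{s_j}\mathbf w_j.$$

Then $\mathbf x_j\in[0,1]^n$, its entries are within $2\tau/\eta$ of $\{0,1\}$, and they sum to $s_j$. Round the $\mathbf x_j$ independently by Fact A.3 to obtain the sets $S_j$. We have

$$\mathbf u_{S_j}=\theta\mathbf w_j+\boldsymbol\delta_j,\qquad\boldsymbol\delta_j=(\mathbf 1_{S_j}-\mathbf x_j)/\kappa_{s_j}.$$

For $\mathbf t\ge\mathbf 0$, expand $e^{t_iz_i}=1+(e^{t_i}-1)z_i$. Fact A.3 shows that $\mathbb Ee^{\langle\mathbf t,\mathbf 1_{S_j}-\mathbf x_j\rangle}$ is at most its value under independent rounding. By Fact A.4, this is at most $e^{\zeta\|\mathbf t\|^2}$, where $\zeta\to0$ as $\tau\to0$. The same holds for $\mathbf t\le\mathbf 0$, using $1-z_i$. For general $\mathbf t$, Cauchy–Schwarz on the positive and negative parts gives $e^{2\zeta\|\mathbf t\|^2}$. As $\kappa_{s_j}^2\ge\eta n/2$,

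$$\mathbb Ee^{\langle\mathbf t,\boldsymbol\delta_j\rangle}\le e^{\sigma^2\|\mathbf t\|^2/(2n)},\qquad\sigma^2=8\zeta/\eta.\tag{7}$$

Let $\boldsymbol\Delta$ have rows $\boldsymbol\delta_j^\top$. For unit vectors $\mathbf a$ and $\mathbf b$, independence and (7) give $\Pr[\mathbf a^\top\boldsymbol\Delta\mathbf b>3\sigma]\le e^{-9n/2}$. A union bound over two $\frac14$-nets, each of size at most $9^n$, gives $\|\boldsymbol\Delta\|\le6\sigma$ with high probability. The eigenvalues of $\mathbf G$ then lie between $(\theta-6\sigma)^2$ and $(\theta+6\sigma)^2$.

For $j\ne k$, we have $G_{jk}=\theta\langle\mathbf w_j,\boldsymbol\delta_k\rangle+\langle\boldsymbol\delta_j,\mathbf u_{S_k}\rangle$. Apply (7) to each term, conditioning on $S_k$ for the second. A union bound gives $|G_{jk}|\le6\sigma\sqrt{\ln n/n}$ for all $j\ne k$ with high probability. Both conclusions follow for small enough $\tau$.

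The Hadamard matrices and the packings in $\mathbb F_2^\mu$ have sizes depending only on $\eta$, so exhaustive search finds them. Every other step takes polynomial time. Both conclusions can be checked, and the random steps are repeated on failure. ∎

## Appendix B: Proof of the Variance Bound

We use standard facts about the symmetric group (Diaconis, 1988). Functions on the $s$-subsets of $[n]$ decompose orthogonally into *levels* $i=0,\dots,\min(s,n-s)$. Level $0$ consists of the constants. Level $i$ is a copy of the absolutely irreducible representation $\mathcal V_i$ of shape $(n-i,i)$, which has dimension $d_i=\binom ni-\binom n{i-1}$. Matrix coefficients of different $\mathcal V_i$ are orthogonal, and within $\mathcal V_i$,

$$\mathbb E_\pi[\langle\mathbf b,\pi\mathbf h\rangle\langle\mathbf b',\pi\mathbf h'\rangle]=\langle\mathbf b,\mathbf b'\rangle\langle\mathbf h,\mathbf h'\rangle/d_i.\tag{8}$$

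We may take $\mathcal V_1=\mathbf 1^\perp$. We may take $\mathcal V_2$ to be the symmetric matrices with zero diagonal and zero row sums, with the Frobenius norm.

*Proof of Lemma 3.2.* By orthogonality, we may assume that all $g_j$ belong to one level $i\ge1$. Write $\mathbf u_j=\mathbf u_{S_j}$. Implied constants depend only on $\eta$.

*Levels 1 and 2.* Let $\mathbf h_j$ be the orthogonal projection of $\mathbf u_j^{\otimes i}$ onto $\mathcal V_i$. We claim that $\|\mathbf h_j\|^2=1-O(1/n)$. This is clear for $i=1$.

For $i=2$, the diagonal of $\mathbf u_j\mathbf u_j^\top$ has norm at most $(\eta n)^{-1/2}$. The map sending $\mathbf a$ to the diagonal of $\mathbf P\operatorname{diag}(\mathbf a)\mathbf P$ is $(1-\frac2n)\mathbf I+\frac1{n^2}\mathbf{11}^\top$. So some $\mathbf a$ of norm $O(n^{-1/2})$ satisfies $\mathbf u_j\mathbf u_j^\top-\mathbf P\operatorname{diag}(\mathbf a)\mathbf P\in\mathcal V_2$, which proves the claim.

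The map from $\mathbf b\in\mathcal V_i$ to the function $S\mapsto\langle\mathbf b,\mathbf u_S^{\otimes i}\rangle$ on $s_j$-subsets is equivariant and nonzero. Its image is therefore level $i$. Thus $g_j(\pi S_j)=\langle\mathbf b_j,\pi\mathbf h_j\rangle$ for some $\mathbf b_j\in\mathcal V_i$. By (8),

$$d_i\,\mathbb E\Big(\sum_jg_j(\pi S_j)\Big)^2=\Big\|\sum_j\mathbf b_j\otimes\mathbf h_j\Big\|^2\le\Big\|\sum_j\mathbf b_j\otimes\mathbf u_j^{\otimes i}\Big\|^2\le\|\mathbf G\|\sum_j\|\mathbf b_j\|^2.$$

The last step uses $\|\sum_j\mathbf a_j\otimes\mathbf u_j\|^2\le\|\mathbf G\|\sum_j\|\mathbf a_j\|^2$, which holds for any vectors $\mathbf a_j$. Also, $d_i\,\mathbb E\,g_j(\pi S_j)^2=\|\mathbf b_j\|^2\|\mathbf h_j\|^2$. So the ratio of variances is at most $(1+\eta)(1+O(1/n))$.

*Levels $i\ge3$.* Fix $j\ne k$ and let $t=|S_j\cap S_k|$. Let $q$ be the probability that independent uniform sets of sizes $s_j$ and $s_k$ share exactly $t$ elements.

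The conditional expectation operator between $\pi S_j$ and $\pi S_k$ has kernel $\mathbb 1[|S\cap S'|=t]/q$ with respect to the uniform measures. Its squared Hilbert–Schmidt norm is therefore $1/q$. By Schur's lemma, it acts on level $i$ as a scalar $\omega$ times an isometry. Hence $d_i\omega^2\le1/q$.

Consider the $2\times2$ table recording whether a uniform player belongs to $S_j$ and to $S_k$. Its correlation is $G_{jk}=o(1)$, so all four cells contain $\Theta(n)$ players. Stirling's formula gives $q=\Theta(n^{-1/2})e^{-nD}$, where $D$ is the Kullback–Leibler divergence of the table from the product of its marginals. This divergence is at most the $\chi^2$ divergence, which equals $G_{jk}^2\le\frac{\ln n}{4n}$. So $q=\Omega(n^{-3/4})$.

Uniformly for $3\le i\le n/2$, we have $d_i=\binom ni\frac{n-2i+1}{n-i+1}=\Omega(n^3)$. Hence $|\omega|=O(n^{-9/8})$. By Cauchy–Schwarz, the off-diagonal covariances sum to at most $O(n^{-1/8})\sum_j\operatorname{Var}[g_j(\pi S_j)]$.

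In both cases, the ratio is at most $1+2\eta$ for large $n$. ∎
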